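\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
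\begin{document}

\title{Exact Error Asymptotics for Decentralized Hidden Markov Modeling with Equal Exit Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion $\alpha$-HMM is a social learning strategy in which networked agents run a hidden Markov filter with a single exit probability $\alpha$ and pool their beliefs. The available bound on its steady-state error probability needs bounded log-likelihood ratios and a neighborhood condition that excludes correctly specified models, and it diverges as $\alpha\to0$. In this paper, we remove both conditions and determine the exponent $\kappa$ with which the error probability decays in $\alpha$, for every strongly connected aperiodic network and any number of states. Under Cram\'er-type conditions, we prove that the error probability is asymptotic to $K\alpha^\kappa$, and we identify $K$ for each agent and for the whole network. For smooth models, the relative remainder is a power of $\alpha$. These results hold after $O(\log(1/\alpha))$ iterations from arbitrary beliefs, because the stochastic recursion forgets its initialization at a rate independent of $\alpha$. Closed-form examples illustrate the roles of the network and of the observation model.
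\end{abstract}

\section{Introduction and Related Work}
In social learning, a group of agents identifies an unknown state from signals that may be inconclusive one agent at a time. The classical strategies are designed for a state that never changes \cite{jadbabaie,lalitha}. To follow a drifting state, one can discount old evidence, as in adaptive social learning \cite{asl}, or insert the prediction step of a hidden Markov model (HMM) \cite{kayaalp1,kayaalp2}. Sui, Zheng, Leng and Vlaski \cite{sui} proposed a one-parameter strategy of the second kind, Diffusion $\alpha$-HMM.

Precise error asymptotics are available for strategies whose decision statistics evolve \emph{linearly}. See \cite{matta,asl} for constant step-sizes, and \cite{huang} and the recent works \cite{scala,carpentiero} for static strategies. Much less is known about the nonlinear HMM strategies. The work \cite{kayaalp2} bounds their divergence from the centralized filter and proves convergence in distribution for binary Gaussian models. Theorem~2 of \cite{sui} is the only bound we know on the steady-state error probability of Diffusion $\alpha$-HMM, and it is the result we improve. The error averaged over a slowly switching state is a different quantity, studied in \cite{kz,khammassi}.

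We consider $N$ agents and $M\ge2$ states $\theta_0,\ldots,\theta_{M-1}$. Agent $k$ has a likelihood model $L_k(\cdot|\theta)$, observes $\bxi_{k,i}$ at time $i\ge1$, and holds a belief $\bmu_{k,i}$, with $\bmu_{k,0}$ strictly positive. As in the analysis of \cite{sui}, the true state is $\theta_0$ for all $i\ge1$. Our estimates are uniform in the initial beliefs, so time $0$ may be read as the most recent change of state. The observation vectors are i.i.d.\ over time and may be dependent across agents. For $m=1,\ldots,M-1$, let
\begin{equation}
\bz_{k,i}(m)\triangleq\log\frac{L_k(\bxi_{k,i}|\theta_m)}{L_k(\bxi_{k,i}|\theta_0)},\quad d_k(m)\triangleq-\E\bz_{k,i}(m).
\end{equation}

\begin{assumption}[Finite Means]
Each $\bz_{k,i}(m)$ is integrable.
\end{assumption}

\begin{assumption}[Primitive Weight Matrix]
The weight matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector $\pi>0$ is normalized by $A\pi=\pi$ and $\one^\top\pi=1$.
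\end{assumption}

\begin{assumption}[Global Identifiability]
For every $m\ge1$, $\sum_k\pi_kd_k(m)>0$.
\end{assumption}

These assumptions are part of the setting of \cite{sui} and remain in force throughout. We call the models \emph{correctly specified} if, for each $k$, the observation $\bxi_{k,i}$ follows $L_k(\cdot|\theta_0)$ and the likelihoods $L_k(\cdot|\theta_m)$ have a common support.

\subsection{Diffusion $\alpha$-HMM}
For $0<\alpha<1/M$, the strategy alternates the steps
\begin{align}
\boldsymbol{\psi}_{k,i}(\theta)&\propto\big((1-\alpha M)\bmu_{k,i-1}(\theta)+\alpha\big)L_k(\bxi_{k,i}|\theta),\label{adapt}\\
\bmu_{k,i}(\theta)&\propto\prod\nolimits_\ell\boldsymbol{\psi}_{\ell,i}(\theta)^{a_{\ell k}}.\label{combine}
\end{align}
Let $\bx_{k,i}(m)=\log[\bmu_{k,i}(\theta_m)/\bmu_{k,i}(\theta_0)]$. For a nonempty set $\cK$ of agents, the instantaneous error probability is
\begin{equation}
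p_i^e(\cK)\triangleq\PP\Big[\max_{k\in\cK}\max_{m\ge1}\bx_{k,i}(m)\ge0\Big].
\end{equation}
We write $p_i^e$ when $\cK$ is the whole network. Theorem~2 of \cite{sui} assumes that, for all $k$ and $m$,
\begin{align}
|\bz_{k,i}(m)+d_k(m)|&\le C\quad\text{a.s.},\label{bounded}\\
\sum\nolimits_\ell a_{\ell k}d_\ell(m)&>C,\label{local}
\end{align}
and concludes that
\begin{equation}\label{old}
\lim_{i\to\infty}p_i^e\le\frac{C}{-\alpha\overline{x}^\infty}.
\end{equation}
Here $\overline{x}^\infty<0$ is the largest entry of the fixed point of the reference system in which $\bz_{k,i}(m)$ is replaced by $-d_k(m)$.

\begin{remark}
For correctly specified models, $\E e^{\bz_{k,i}(m)}=1$, so $\bz_{k,i}(m)\ge0$ with positive probability. Then \eqref{bounded} forces $C\ge d_k(m)$ for all $k$, and \eqref{local} cannot hold. Moreover, $|\overline{x}^\infty|=O(\log(1/\alpha))$ by \eqref{basic} below, so for $C>0$ the bound \eqref{old} diverges as $\alpha\to0$.
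\end{remark}

\subsection{Dynamics of the Shifted Log-belief Ratio}
We collect quantities indexed by $(k,m)$ into $N\times(M-1)$ arrays $y$, with rows $y_k$ and columns $y(m)$. Inequalities, scalar functions and the addition of a scalar act entrywise. Set
\begin{equation*}
\|y\|=\max_{k,m}|y_k(m)|,\quad V(y)=\max\Big\{1,\max_{k,m}e^{y_k(m)}\Big\},
\end{equation*}
and define
\begin{gather*}
B=A^\top,\quad\bw_i=B\bz_i,\quad\bar\bz_i(m)=\pi^\top\bz_i(m)=\pi^\top\bw_i(m),\\
\beta=\frac{\alpha}{1-(M-1)\alpha},\quad\lambda=\log\frac1\beta,\quad\by_i=\bx_i+\lambda.
\end{gather*}
Note that $\beta<1$ and $\alpha<\beta<M\alpha$. We drop the time index when only the distribution matters. Substituting into \eqref{adapt}--\eqref{combine} gives
\begin{equation}\label{rec}
\by_i=BU^\beta(\by_{i-1})+\bw_i,
\end{equation}
where $U^\beta$ acts on each row $v\in\mathbb{R}^{M-1}$ by
\begin{equation}\label{U}
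U^\beta_m(v)=\log\frac{1+e^{v_m}+\beta\sum_{m'\ne m}e^{v_{m'}}}{1+\beta^2\sum_{m'}e^{v_{m'}}}.
\end{equation}
A term-by-term comparison shows that
\begin{equation}\label{basic}
0\le U^\beta(y)\le\min\{\log(MV(y)),\,2\lambda\}.
\end{equation}
An error occurs exactly when an entry of $\by_i$ reaches $\lambda$.

Errors are caused by rare excursions, which a noise-free reference system cannot describe. We therefore keep the noise and set $\beta=0$ in \eqref{U}. After exponentiation, this gives the \emph{stochastic reference system}
\begin{equation}\label{SR}
\bR_{k,i}(m)=e^{\bw_{k,i}(m)}\prod\nolimits_\ell\big(1+\bR_{\ell,i-1}(m)\big)^{a_{\ell k}},
\end{equation}
started from $\bR_0=0$. It does not involve $\alpha$.

\begin{remark}
For $N=1$, \eqref{SR} is the Shiryaev--Roberts recursion \cite{pollak}, whose stationary power-law tail follows from the theorems of Kesten \cite{kesten} and Goldie \cite{goldie}. For $N=1$ and $M=2$, the passage from \eqref{rec} to \eqref{SR} is the rescaling used by Derrida and Hilhorst \cite{dh} for $2\times2$ random matrices; see also \cite{ggg}. We borrow this rescaling and Goldie's telescoping argument. Those results do not cover a network: geometric pooling makes \eqref{SR} non-affine, and \eqref{U} both saturates and couples the wrong states.
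\end{remark}

We first bound the moments of \eqref{rec} and prove that it converges uniformly fast in $\alpha$. We then find the error exponent, and finally the exact asymptotics.

\section{Convergence Analysis}
Let $\Phi_m(s)=\E e^{s\bar\bz(m)}$, and define $\kappa\le\tau$ in $[0,\infty]$ by
\begin{align}
\tau&\triangleq\sup\{s\ge0:\E V(\bw)^s<\infty\},\\
\kappa&\triangleq\sup\{s\ge0:\E V(\bw)^s<\infty,\ \max_m\Phi_m(s)\le1\}.
\end{align}
Since $\E\bar\bz(m)<0$, we have $\kappa>0$ whenever $\tau>0$. By strict convexity, $\Phi_m(s)<1$ for $0<s<\kappa$. For correctly specified models, Jensen's inequality gives $\kappa\ge1$.

Below, $c\ge1$, $\eta>0$, $\rho\in(0,1)$ and $T$ denote constants that may change from line to line. They depend on $A$, on the law of $\bz$ and on the exponent $s$ when one is fixed. They never depend on $\alpha$, on time or on the initial beliefs.

\begin{lemma}\label{lem:mom}
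Let $0<s<\kappa$. There is $\beta_0>0$ such that, for $0<\beta\le\beta_0$ and $i\ge1$,
\begin{equation}\label{mom}
\E V(\by_i)^s\le c\,(1+\beta^{-2s}\rho^i).
\end{equation}
Moreover, $\bR_i$ converges in distribution to a stationary solution $\bR$ of \eqref{SR}, and $\E V(\log\bR)^s<\infty$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The next theorem concerns the stochastic recursion itself.

\begin{theorem}\label{thm:conv}
Let $\kappa>0$. For every $0<\alpha<1/M$, recursion \eqref{rec} has a stationary solution $\by_i^\star$, and every solution driven by the same observations satisfies
\begin{equation}\label{forget}
\E\|\by_i-\by_i^\star\|\le c\,\alpha^{-1}\rho^i,\quad i\ge1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Constant inputs $\bz=-d$ have $\kappa=\infty$, so Theorem~\ref{thm:conv} contains the convergence theorem of \cite{sui}. The contraction factor obtained there is $1-\alpha$, whereas $\rho$ does not depend on $\alpha$. For a single correctly specified filter, a forgetting rate that survives slow switching was found by Chigansky \cite{chigansky}.

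We now show that $\kappa$ is the error exponent.

\begin{theorem}\label{thm:exp}
(a) If $0<s<\kappa$, then for all $0<\alpha<1/M$ and $i\ge1$,
\begin{equation}
p_i^e\le c\,(\alpha^s+\alpha^{-s}\rho^i).
\end{equation}
(b) If $s>\kappa$, then $\limsup_{\alpha\to0}\alpha^{-s}\liminf_{i\to\infty}p_i^e=\infty$.

\noindent(c) If \eqref{bounded} holds and $\sum_k\pi_kd_k(m)>C$ for all $m$, then $p_i^e=0$ for all sufficiently small $\alpha$ and all $i\ge T\log(1/\alpha)$. Under the stronger condition \eqref{local}, this holds for every $0<\alpha<1/M$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Thus the right-hand side of \eqref{old} can be replaced by zero wherever that bound applies. Parts (a) and (b) need neither of its hypotheses.

Our main result describes the error probability when $\kappa<\tau$. This Cram\'er-type condition holds, for example, for bounded or Gaussian log-likelihood ratios as soon as some $\bar\bz(m)$ is positive with positive probability. It implies that $0<\kappa<\infty$, that the set of \emph{critical states}
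\begin{equation}
\cM\triangleq\{m:\Phi_m(\kappa)=1\}
\end{equation}
is nonempty, and that $0<\Phi_m'(\kappa)<\infty$ on $\cM$. For $m\in\cM$, let
\begin{align}
\Omega_m&\triangleq\E\Big[\prod_k(1+\bR_k(m))^{\kappa\pi_k}-\prod_k\bR_k(m)^{\kappa\pi_k}\Big],\\
\Gamma_m(\cK)&\triangleq\lim_{n\to\infty}\E\exp\Big(\kappa\max_{k\in\cK}\bS_{k,n}(m)\Big),\label{Gamma}
\end{align}
where $\bS_n\triangleq\sum_{j=1}^nB^{j}\bz_j=\sum_{j=1}^nB^{j-1}\bw_j$. A random variable is \emph{arithmetic} if it lies a.s.\ in $h\mathbb{Z}$ for some $h>0$. The largest such $h$ is its span.

\begin{theorem}\label{thm:exact}
Let $\kappa<\tau$. Then $\Omega_m$ and $\Gamma_m(\cK)$ exist and lie in $(0,\infty)$. The following statements hold as $\alpha\to0$, uniformly over $i\ge T\log(1/\alpha)$ and over the initial beliefs.

\noindent(a) $c^{-1}\alpha^\kappa\le p_i^e(\cK)\le c\,\alpha^\kappa$.

\noindent(b) If the variables $\bar\bz(m)$, $m\in\cM$, are non-arithmetic and no two of them are a.s.\ equal, then
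\begin{equation}\label{main}
p_i^e(\cK)=\big(K(\cK)+o(1)\big)\,\alpha^\kappa,
\end{equation}
where
\begin{equation}\label{K}
K(\cK)\triangleq\sum_{m\in\cM}\frac{\Omega_m\,\Gamma_m(\cK)}{\kappa\,\Phi_m'(\kappa)}.
\end{equation}
(c) If, in addition, the law of each of these variables has an absolutely continuous component, then the term $o(1)$ in \eqref{main} is $O(\alpha^\eta)$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The nonlinearity of the filter enters \eqref{K} only through $\Omega_m$, which is common to all agents. The position of an agent enters only through $\Gamma_m$, and independence over time gives
\begin{equation}\label{product}
\Gamma_m(\{k\})=\prod_{j\ge1}\E\exp\Big(\kappa\sum\nolimits_\ell[A^j]_{\ell k}\bz_\ell(m)\Big).
\end{equation}
This factor is the counterpart of the agent-dependent corrections found for linear strategies in \cite{matta,huang,scala,carpentiero}. The following consequences concern the design of the weights.

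\begin{corollary}\label{cor}
(a) Suppose that the models are correctly specified, the observations are independent across agents, $A$ is doubly stochastic and $\tau>N$. Then $\kappa=N$ and
\begin{equation*}
K(\cK)=\sum_{m=1}^{M-1}\frac{\Omega_m\,\Gamma_m(\cK)}{\sum_kD_{\mathrm{KL}}(L_k(\cdot|\theta_m)\|L_k(\cdot|\theta_0))}.
\end{equation*}
(b) Among weight matrices with a given Perron vector $\pi$ and with $1\le\kappa<\tau$, the network-wide constant $K(\{1,\ldots,N\})$ is minimized by $A=\pi\one^\top$.
\end{corollary}
\begin{proof}
See Appendix E.
\end{proof}

When $\kappa=\tau$, we obtain only the exponent. All results are for a fixed network, and we have not tried to make $c$, $\rho$, $T$ and $\eta$ explicit.

\section{Numerical Examples}
The values in this section are computed from the formulas above, not from simulations. The models are correctly specified and the observations are independent across agents.

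In the first scenario, the likelihoods are Gaussian with a common variance. Then $\bz_k(m)\sim\mathcal{N}(-d_k(m),2d_k(m))$, so $\tau=\infty$ and
\begin{equation}
\kappa=\min_m\frac{\sum_k\pi_kd_k(m)}{\sum_k\pi_k^2d_k(m)}.
\end{equation}
Formula \eqref{product} becomes
\begin{equation*}
\log\Gamma_m(\{k\})=\sum_{j\ge1}\sum_\ell d_\ell(m)\,\kappa[A^j]_{\ell k}\big(\kappa[A^j]_{\ell k}-1\big).
\end{equation*}
The five-agent model simulated in \cite[Table~I]{sui} violates \eqref{bounded}, but Theorem~\ref{thm:exact}(c) applies to it. There $d(1)$ and $d(2)$ are proportional to $(1,1,0,1,0)$ and $(4,1,4,0,0)$, so
\begin{equation*}
\kappa=\min\left\{\frac{\pi_1+\pi_2+\pi_4}{\pi_1^2+\pi_2^2+\pi_4^2},\ \frac{4\pi_1+\pi_2+4\pi_3}{4\pi_1^2+\pi_2^2+4\pi_3^2}\right\}.
\end{equation*}
The noise variance affects the constant but not the exponent. With doubly stochastic weights, every agent has an error probability of order $\alpha^5$, including the uninformed agent~5.

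In the second scenario, $M=2$ and the Gaussian agents all have $d_k(1)=d$. A single agent has $\Omega_1=\Gamma_1=1$, and hence $p_i^e\sim\alpha/d$. For two agents with all weights equal to $1/2$, \eqref{SR} gives $\E\bR_k=1/(e^{d/2}-1)$. Then $\Omega_1=1+2\E\bR_k$ and $\Gamma_1=1$, so
\begin{equation}
p_i^e\sim\frac{\coth(d/4)}{2d}\,\alpha^2.
\end{equation}
For $d=1$ and $\alpha=10^{-3}$, the two leading terms are $10^{-3}$ and about $2.04\times10^{-6}$.

In the third scenario, $M=2$ and the likelihoods are exponential, with rate $2$ under $\theta_0$ and rate $1$ under $\theta_1$. Then $\tau=2/\max_{\ell,k}a_{\ell k}$. On a ring with weights $1/3$, Theorem~\ref{thm:exp} gives $\kappa=\min\{N,6\}$. The moment condition in the definition of $\kappa$ therefore cannot be dropped.

\appendices

\section{Proof of Lemma 1}
Throughout the appendices, $(\bw_i)$ is extended to an i.i.d.\ sequence indexed by $\mathbb{Z}$, and $\cF_i$ denotes the past up to time $i$. By primitivity, there is $\sigma\in(0,1)$ such that
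\begin{equation}\label{mix}
\|(B^n-\one\pi^\top)y\|\le c\,\sigma^n\|y\|.
\end{equation}
Since $V(By)\le V(y)$ and $V(y+y')\le V(y)V(y')$, inequality \eqref{basic} gives
\begin{equation}\label{onestep}
V(\by_i)\le V(\bw_i)\min\{MV(\by_{i-1}),\,\beta^{-2}\}.
\end{equation}
For $0<s<\tau$, let $\Phi_{mm'}(s)=\E e^{s(\bar\bz(m)+\bar\bz(m'))/2}$. We will use the implication
\begin{equation}\label{geo}
\Phi_{mm'}(s)<1\ \Rightarrow\ \sum_n\E e^{\frac s2(\bS_{k,n}(m)+\bS_{k',n}(m'))}<\infty,
\end{equation}
valid for all $k,k'$. Indeed, the $n$th term is a product of $n$ factors, and the $j$th factor tends to $\Phi_{mm'}(s)$ by \eqref{mix} and dominated convergence, with dominating variable $V(\bw)^s$.

Let $0<s<\kappa$. By \eqref{geo}, we can fix $n$ such that $\sum_{k,m}\E e^{s\bS_{k,n}(m)}\le1/4$. For $0\le\varepsilon<1$, define
\begin{equation*}
H^\varepsilon_m(v)=\log\Big(\varepsilon+e^{v_m}+\varepsilon\sum\nolimits_{m'\ne m}e^{v_{m'}}\Big)
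\end{equation*}
and the comparison system
\begin{equation}\label{comp}
\bzeta_i=BH^\varepsilon(\bzeta_{i-1})+\bw_i,\qquad\bzeta_0=0.
\end{equation}
We have $V(\bzeta_n)\le M^n\prod_{j\le n}V(\bw_j)$. As $\varepsilon\to0$, $\bzeta_n$ tends to $\sum_{j\le n}B^{n-j}\bw_j$, which has the law of $\bS_n$. By dominated convergence, we can fix $\varepsilon>0$ with
\begin{equation}\label{half}
\sum\nolimits_{k,m}\E e^{s\bzeta_{k,n}(m)}\le1/2.
\end{equation}

Set $\beta_0=\varepsilon$ and let $0\le\beta\le\beta_0$. Given $\by_0$, put $a=\max\{V(\by_0),1/\varepsilon\}$. Dropping the denominator in \eqref{U} and using $1\le a\varepsilon$, we obtain by induction
\begin{equation}\label{dom}
\by_i\le\log a+\bzeta_i.
\end{equation}
Hence $\E[V(\by_n)^s|\cF_0]\le1+a^s/2$. With $b=1+\varepsilon^{-s}$, time homogeneity gives
\begin{equation}\label{drift}
\E[V(\by_{i+n})^s\,|\,\cF_i]\le\tfrac12V(\by_i)^s+b.
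\end{equation}
We iterate \eqref{drift} from time $1$ and use \eqref{onestep} for the fewer than $n$ remaining steps. This yields
\begin{equation}\label{iter}
\E V(\by_i)^s\le c\,\big(1+\rho^i\,\E V(\by_1)^s\big).
\end{equation}
For $\beta>0$, \eqref{onestep} gives $\E V(\by_1)^s\le c\beta^{-2s}$, which proves \eqref{mom}.

Finally, start \eqref{SR} from $0$ at time $-j$. The update is nondecreasing, so the value at a fixed time is nondecreasing in $j$. The first iterate is $e^{\bw}$, so \eqref{iter} with $\beta=0$ bounds the $s$th moments uniformly in $j$. By monotone convergence, the limit as $j\to\infty$ is a stationary solution with finite $s$th moment. We denote its logarithm by $\bY_i$. Since $\bY_i\ge\bw_i$, we also have $\E\|\bY_i\|<\infty$. \hfill$\square$

\section{Proof of Theorem 1}
We combine a contraction in Hilbert's projective metric, a standard tool in filtering \cite{az}, with a Lyapunov weighting in the spirit of \cite{hms}. For $v\in\mathbb{R}^{M-1}$, put $v_0=0$ and
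\begin{equation*}
\operatorname{osc}(v)=\max_{0\le m<M}v_m-\min_{0\le m<M}v_m.
\end{equation*}
This is a norm, and $\|v\|\le\operatorname{osc}(v)\le2\|v\|$.

\begin{lemma}\label{lem:contr}
If $0<\beta<1$ and $V(v),V(v')\le a$, then
\begin{equation*}
\operatorname{osc}\big(U^\beta(v)-U^\beta(v')\big)\le\big(1-\max\{\beta,\tfrac1{Ma}\}\big)\operatorname{osc}(v-v').
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mu$ be the probability vector proportional to $(1,\beta e^{v_1},\ldots,\beta e^{v_{M-1}})$. Let $P_{mm}=1$ and $P_{mm'}=\beta$ for $m\ne m'$, with indices from $0$ to $M-1$. Then
\begin{equation*}
U^\beta_m(v)=\lambda+\log(P\mu)_m-\log(P\mu)_0.
\end{equation*}
Its derivative in a direction $u$, with $u_0=0$, is $(Qu)_m-(Qu)_0$, where $Q_{mm'}=P_{mm'}\mu_{m'}/(P\mu)_m$ is row-stochastic.

We have $Q_{mm'}\ge\beta\mu_{m'}$. Also, $1/Q_{m0}$ is the numerator in \eqref{U} for $m\ge1$ and the denominator for $m=0$, so $Q_{m0}\ge1/(Ma)$. If all rows of a stochastic matrix dominate one nonnegative vector of mass $\gamma$, the matrix shrinks oscillations by the factor $1-\gamma$. We apply this with $\gamma=\beta$ and with $\gamma=1/(Ma)$, and integrate along the segment from $v'$ to $v$, on which $V\le a$.
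\end{proof}

Let $\by_i,\by_i'$ be two solutions with the same inputs, and let $\Delta_i=\max_k\operatorname{osc}(\by_{k,i}-\by'_{k,i})$. Averaging rows does not increase this distance. Thus \eqref{basic} and Lemma~\ref{lem:contr} give
\begin{equation}\label{global}
\Delta_1\le4\lambda,\qquad\Delta_{i+1}\le(1-\beta)\Delta_i.
\end{equation}
Solutions started at time $-j$ therefore form a Cauchy sequence as $j\to\infty$. Their limit $\by_i^\star$ is a stationary solution adapted to $(\cF_i)$.

Fix $0<s<\min\{\kappa,1/4\}$ and take $n,b,\beta_0$ from \eqref{drift}. For $\beta>\beta_0$, \eqref{global} already proves \eqref{forget}. For $\beta\le\beta_0$, define
\begin{equation*}
W_i=V(\by_i)^s+V(\by_i')^s,\quad\gamma=\frac1{M(8b)^{1/s}},\quad b'=\frac{2b}\gamma,
\end{equation*}
and $\Lambda_i=\Delta_i(b'+W_i)$. If $W_i\le8b$, then $\Delta_{i+n}\le(1-\gamma)\Delta_i$ by Lemma~\ref{lem:contr}, so
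\begin{align*}
\E[\Lambda_{i+n}|\cF_i]&\le(1-\gamma)\Delta_i\big(b'+2b+\tfrac12W_i\big)\\
&\le(1-\gamma^2)\Lambda_i.
\end{align*}
If $W_i>8b$, then
\begin{equation*}
\E[\Lambda_{i+n}|\cF_i]\le\Delta_i\big(b'+\tfrac34W_i\big)\le\frac{b'+6b}{b'+8b}\,\Lambda_i.
\end{equation*}
Both factors are less than one and independent of $\beta$. Since $\Delta_i$ is nonincreasing, \eqref{onestep} and \eqref{global} give
\begin{equation*}
\E\Delta_i\le c\rho^i\,\E\Lambda_1\le c\rho^i\lambda\beta^{-2s}\le c\rho^i/\alpha.
\end{equation*}
Taking $\by'=\by^\star$ completes the proof. \hfill$\square$

\section{Proof of Theorem 2}
(a) We have $p_i^e=\PP[V(\by_i)\ge1/\beta]$. For $\beta\le\beta_0$, the claim follows from \eqref{mom} and Markov's inequality. For $\beta>\beta_0$, it holds after enlarging $c$.

(b) If $\kappa<\tau$, the claim follows from Theorem~\ref{thm:exact}(a), whose proof does not use the present theorem. Let $\kappa=\tau<s$. By \eqref{basic}, $\by_i\ge\bw_i$, so $p_i^e\ge\PP[V(\bw)\ge1/\beta]$ for all $i\ge1$. If the right-hand side were $O(\beta^s)$, then $V(\bw)$ would have finite moments of every order below $s$. This contradicts $\tau<s$.

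(c) Almost surely $\bz_i\le C-d$. The constant input $C-d$ satisfies Assumption~3 and has $\kappa=\infty$. Choose $n$ and $\varepsilon$ so that \eqref{half} holds for this input with $s=1$. The system \eqref{comp} is nondecreasing in its inputs, so the actual inputs satisfy $\sum_{k,m}e^{\bzeta_{k,n}(m)}\le1/2$ a.s. By \eqref{dom}, $V(\by_{i+n})\le V(\by_i)/2+b$ a.s.\ for $\beta\le\varepsilon$. Together with \eqref{onestep}, this gives
\begin{equation*}
V(\by_i)\le c\,(1+\beta^{-2}\rho^i)\quad\text{a.s.}
\end{equation*}
The right-hand side is below $1/\beta$ for small $\alpha$ and $i\ge T\log(1/\alpha)$.

Under \eqref{local}, we use a pathwise estimate that already appears in \cite[Appendix~C]{sui}. Now $\bw_i\le-\tilde d$ a.s.\ for some $\tilde d>0$. For a row $x$, with $\Sigma=1+\sum_{m'}e^{x_{m'}}$,
\begin{equation*}
U_m^\beta(x+\lambda)-\lambda=\log\frac{(1-\beta)e^{x_m}+\beta\Sigma}{1-\beta+\beta\Sigma}\le\max\{x_m,0\}.
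\end{equation*}
Since $\bx_1\le\lambda-\tilde d$ by \eqref{basic}, induction gives $\bx_i\le\max\{\lambda-i\tilde d,-\tilde d\}$. This is negative for $i\ge\tilde d^{-1}\log(1/\alpha)$. \hfill$\square$

\section{Proof of Theorem 3}
We express a smoothed error probability through the linear walk $\bS_n$, evaluate the resulting sum by renewal theory, and then justify the limit $\beta\to0$.

\subsection{A telescoping identity}
For $h>0$, define
\begin{equation*}
f(v)=\min\Big\{1,\frac{(e^{\kappa v}-1)_+}{e^{\kappa h}-1}\Big\},\qquad\chi_h=\frac{\kappa h}{e^{\kappa h}-1}.
\end{equation*}
For a set $\cS$ of wrong states, let
\begin{equation*}
\varphi(y)=\max_{k\in\cK}\max_{m\in\cS}f(y_k(m)).
\end{equation*}
We use two choices of $(\cS,h)$.
\begin{itemize}
\item For part (a), $\cS=\{m\}$ is any singleton. We take $h$ equal to the span of $\bar\bz(m)$ if it is arithmetic, and $h=1$ otherwise.
\item For parts (b) and (c), $\cS$ contains all wrong states and $h\in(0,1]$ is arbitrary.
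\end{itemize}
Constants below do not depend on $h$. The function $f$ is $(c/h)$-Lipschitz, and
\begin{equation}\label{sandwich}
f(v)\le\I[v\ge0]\le f(v+h).
\end{equation}
For a deterministic array $u$, define
\begin{equation}
G(u)=\sum_{n\ge1}\E\varphi(B^nu+\bS_n).
\end{equation}

Let $\by^\star$ have the stationary law and be independent of $(\bS_n)$, with $\bS_0=0$. By \eqref{rec} and stationarity, for each $n\ge0$ the arrays $B^n\by^\star+\bS_n$ and $B^{n+1}U^\beta(\by^\star)+\bS_{n+1}$ have the same law. Summing over $n\ge0$ gives, for any real $t$,
\begin{equation}\label{telescope}
\E\varphi(\by^\star-t)+\E G(\by^\star-t)=\E G(U^\beta(\by^\star)-t).
\end{equation}
The right-hand side is finite by \eqref{basic} and the next lemma.

\subsection{Renewal estimates for the linear walk}
For $1\le J\le\infty$, let
\begin{equation*}
\bS_n^J=\bS_{\min\{n,J\}}+\sum_{J<j\le n}\one\pi^\top\bw_j,
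\end{equation*}
so that $\bS_n^\infty=\bS_n$.

\begin{lemma}\label{lem:green}
Let $\bX_n=\bS^J_{k,n}(m)$. Uniformly in $J,k,m$, we have $\E e^{\kappa\bX_n}\le c$ for all $n$. Moreover, for $j\ge0$, $t\in\mathbb{R}$ and $s\in\{\kappa/2,\kappa\}$,
\begin{equation}\label{green}
\sum_{n\ge j}\PP[\bX_n\ge t\,|\,\cF_j]\le c\,e^{s(\bX_j-t)}.
\end{equation}
\end{lemma}
\begin{proof}
The increments of $\bX$ are independent. The $j$th has moment generating function $\phi_j(s)=\E e^{sq_j^\top\bw(m)}$, where $q_j^\top$ is either row $k$ of $B^{j-1}$ or $\pi^\top$. The function $q\mapsto\E e^{q^\top\bw(m)}$ is finite and convex on the open set $\{q>0:\one^\top q<\tau\}$, and hence is Lipschitz near $s\pi$. Also $\phi_j(s)\le\E V(\bw)^s$ for every $j$. By \eqref{mix},
\begin{equation}\label{phij}
|\phi_j(s)-\Phi_m(s)|\le c\,\sigma^j,
\end{equation}
and therefore $\prod_{j<l\le n}\phi_l(s)\le c\,\Phi_m(s)^{n-j}$.

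Since $\Phi_m(\kappa)\le1$, the first claim follows. Since $\Phi_m(\kappa/2)<1$, the Chernoff bound proves \eqref{green} for $s=\kappa/2$. Now let $\nu$ be the first $n\ge j$ with $\bX_n\ge t$. Applying the case $s=\kappa/2$ at time $\nu$ and using $\bX_\nu\ge t$, we bound the left-hand side of \eqref{green} by
\begin{equation*}
c\,\E\big[e^{\kappa(\bX_\nu-t)}\I[\nu<\infty]\,\big|\,\cF_j\big].
\end{equation*}
Optional stopping for the positive martingale $e^{\kappa\bX_n}/\prod_{j<l\le n}\phi_l(\kappa)$ bounds this by $c\,e^{\kappa(\bX_j-t)}$.
\end{proof}

We need two classical facts about the renewal measure $\mathcal{H}$ of a real random walk with i.i.d.\ steps of mean $\vartheta\in(0,\infty)$.
\begin{itemize}
\item \emph{Renewal theorem} \cite[Sec.~XI.9]{feller}. The masses $\mathcal{H}((x,x+a])$ are bounded in $x$ and tend to $a/\vartheta$ as $x\to\infty$. In the arithmetic case, $a$ must be a multiple of the span.
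\item \emph{Stone's theorem} \cite{stone}. Suppose that the step has a finite moment generating function near $0$, and that the modulus of its characteristic function has upper limit less than $1$ at infinity. Then $\mathcal{H}((-\infty,x])=x/\vartheta+\text{const}+O(e^{-\eta x})$ as $x\to\infty$.
\end{itemize}

\begin{lemma}\label{lem:renewal}
For $m\in\cM\cap\cS$, the limit \eqref{Gamma} exists in $(0,\infty)$. Let
\begin{equation*}
G_\infty(u)=\sum_{m\in\cM\cap\cS}\frac{\Gamma_m(\cK)}{\kappa\Phi_m'(\kappa)}\,e^{\kappa\pi^\top u(m)}.
\end{equation*}
For fixed $h$, $e^{\kappa t}G(u-t)\to\chi_hG_\infty(u)$ as $t\to\infty$, locally uniformly in $u$. Under the hypotheses of part (c), there is $\kappa'>\kappa$ such that, for all $u$ and $t\ge1$,
\begin{equation}\label{rate}
|e^{\kappa t}G(u-t)-\chi_hG_\infty(u)|\le\frac ch(1+\|u\|)V(u)^{\kappa'}e^{-\eta t}.
\end{equation}
\end{lemma}
\begin{proof}
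Put $t'=t-\log V(u)$, and note that $B^nu\le\log V(u)$.

\emph{Step 1: separating the states.} By the arithmetic--geometric mean inequality,
\begin{equation*}
\Phi_{mm'}(\kappa)\le\tfrac12\big(\Phi_m(\kappa)+\Phi_{m'}(\kappa)\big)\le1.
\end{equation*}
Equality throughout requires $m,m'\in\cM$ and $\bar\bz(m)=\bar\bz(m')$ a.s. By continuity, we can choose $\kappa'\in(\kappa,\tau)$ such that $\Phi_{mm'}(\kappa')<1$ for all $m,m'\in\cS$, except when $m=m'\in\cM$.

Let $G_m$ be the function $G$ for the singleton $\{m\}$, with the same $h$. Nonnegative numbers $f_m$ satisfy
\begin{equation*}
0\le\sum_mf_m-\max_mf_m\le\sum_{m<m'}\min\{f_m,f_{m'}\}.
\end{equation*}
We apply this to the single-state terms of $\varphi(B^nu+\bS_n-t)$. A pair term vanishes unless $\bS_{k,n}(m)+\bS_{k',n}(m')\ge2t'$ for some $k,k'$. The Chernoff bound and \eqref{geo} at $s=\kappa'$ control these terms and also the noncritical states. Hence
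\begin{equation}\label{separate}
\Big|G(u-t)-\sum_{m\in\cM\cap\cS}G_m(u-t)\Big|\le c\,e^{-\kappa't'}.
\end{equation}

\emph{Step 2: replacing late increments by their averages.} Fix $m\in\cM\cap\cS$ and a finite $J$, and omit $m$ from the arrays. The terms $n\le J$ contribute at most $c^Je^{-\kappa't'}$ to $G_m(u-t)$. For $n>J$, we compare
\begin{equation*}
f\Big(\max_{k\in\cK}[B^nu+\bS_n]_k-t\Big)\ \text{ and }\ f\Big(\pi^\top u+\max_{k\in\cK}\bS^J_{k,n}-t\Big).
\end{equation*}
Let $I_n$ indicate that some entry of $\bS_n$ or $\bS_n^J$ is at least $t'$. Both terms vanish if $I_n=0$. Let $O_j$ indicate that $\|\bw_j\|>\sigma^{-j/2}$. If $O_j=0$ for $J<j\le n$, then by \eqref{mix} the two arguments differ by at most $c(1+\|u\|)\sigma^{J/2}$. The two terms therefore differ by at most
\begin{equation*}
I_n\Big(\frac ch(1+\|u\|)\sigma^{J/2}+\sum_{J<j\le n}O_j\Big).
\end{equation*}
Lemma~\ref{lem:green} gives $\sum_n\E I_n\le ce^{-\kappa t'}$. Since $e^{\bX_j}\le e^{\bX_{j-1}}V(\bw_j)$, the same lemma and H\"older's inequality give
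\begin{align*}
\sum_{n\ge j}\E[I_nO_j]&\le c\,e^{-\kappa t'}\E[V(\bw_j)^\kappa O_j]\\
&\le c\,e^{-\kappa t'}(\E O_j)^{1-\kappa/\kappa'}.
\end{align*}
By Assumption~1, $\E O_j\le c\sigma^{j/2}$. Define
\begin{gather*}
\bZ=\pi^\top u+\max_{k\in\cK}\bS_{k,J},\\
r(v)=e^{-\kappa v}\sum_{n\ge1}\E f(v+\bar\bz_1+\cdots+\bar\bz_n).
\end{gather*}
The expectations of the comparison terms sum to $\E[e^{\kappa(\bZ-t)}r(\bZ-t)]$. We have thus shown that
\begin{multline}\label{frozen}
\big|e^{\kappa t}G_m(u-t)-\E[e^{\kappa\bZ}r(\bZ-t)]\big|\\
\le\frac ch(1+\|u\|)V(u)^{\kappa'}\big(e^{-\eta J}+c^Je^{-(\kappa'-\kappa)t}\big).
\end{multline}

\emph{Step 3: the scalar renewal sum.} Tilt the law of $\bar\bz$ by the density $e^{\kappa\bar\bz}$. The tilted walk has mean step $\vartheta=\Phi_m'(\kappa)$. If $\mathcal{H}$ is its renewal measure, counting times $n\ge1$, then
\begin{equation*}
r(v)=\int g(v+x)\,\mathcal{H}(dx),\qquad g(v)=e^{-\kappa v}f(v).
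\end{equation*}
The function $g$ is continuous, $0\le g(v)\le e^{-\kappa v}\I[v\ge0]$, and
\begin{equation*}
g(v)=\frac{\chi_h}h\int_0^he^{-\kappa(v-a)}\I[v\ge a]\,da.
\end{equation*}
This representation shows that
\begin{equation*}
\int g=h\sum_{j\in\mathbb{Z}}g(v+jh)=\frac{\chi_h}\kappa\quad\text{for every }v.
\end{equation*}
By the renewal theorem, $r$ is bounded uniformly in $h$, and $r(v)\to r_\infty\triangleq\chi_h/(\kappa\vartheta)$ as $v\to-\infty$. This holds both in the non-arithmetic case and when $h$ is the span.

Let $\Gamma^{(J)}$ be the expectation in \eqref{Gamma} at $n=J$. By dominated convergence, as $t\to\infty$,
\begin{equation*}
\E[e^{\kappa\bZ}r(\bZ-t)]\to r_\infty e^{\kappa\pi^\top u}\,\Gamma^{(J)}.
\end{equation*}
Apply \eqref{frozen} with $u=0$, one fixed $h$ and two values $J<J'$, and let $t\to\infty$. This gives $|\Gamma^{(J)}-\Gamma^{(J')}|\le ce^{-\eta J}$. Hence $\Gamma_m(\cK)$ exists and
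\begin{equation}\label{Gammarate}
|\Gamma^{(J)}-\Gamma_m(\cK)|\le c\,e^{-\eta J}.
\end{equation}
It is positive, because $\Gamma^{(J)}\ge\prod_{j\le J}\phi_j(\kappa)$ for any $k\in\cK$, and this product has a positive limit by \eqref{phij}.

Letting $t\to\infty$ and then $J\to\infty$ in \eqref{frozen}, and using \eqref{separate}, proves pointwise convergence. The functions $e^{\kappa t}G(\cdot-t)$ are nondecreasing in each entry and their limit is continuous, so the convergence is locally uniform.

\emph{Step 4: the rate.} In case (c), the tilted law has an absolutely continuous component. Its moment generating function is finite near $0$, because $0<\kappa<\tau$. By the Riemann--Lebesgue lemma, Stone's theorem applies. Since $g$ vanishes on $(-\infty,0]$ and $\int|g'|\le2$, integration by parts gives $|r(v)-r_\infty|\le ce^{\eta v}$ for $v\le0$. By boundedness this holds for all $v$, and we may take $\eta\le\kappa'-\kappa$. Therefore
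\begin{equation*}
\E\big[e^{\kappa\bZ}|r(\bZ-t)-r_\infty|\big]\le c^JV(u)^{\kappa'}e^{-\eta t}.
\end{equation*}
Combining this with \eqref{separate}, \eqref{frozen} and \eqref{Gammarate}, and taking $J=\lceil\varepsilon t\rceil$ for a small fixed $\varepsilon>0$, proves \eqref{rate}.
\end{proof}

\subsection{Cancellation in the telescoping identity}
From now on, $t\in\{\lambda,\lambda-h\}$. Define
\begin{align*}
D_\beta(y)&=e^{\kappa t}\big[G(U^\beta(y)-t)-G(y-t)\big],\\
D_0(y)&=G_\infty(U^0(y))-G_\infty(y).
\end{align*}
Then \eqref{telescope} reads
\begin{equation}\label{identity}
e^{\kappa t}\,\E\varphi(\by^\star-t)=\E D_\beta(\by^\star).
\end{equation}
Each term of $D_\beta$ can be of order $V(y)^\kappa$, while Lemma~\ref{lem:mom} controls only lower moments. The difference is smaller.

\begin{lemma}\label{lem:cancel}
There is $s\in(0,\kappa)$ such that $|D_\beta(y)|\le(c/h)V(y)^s$ for all $y$ and all $0<\beta<1$. Moreover, $0\le D_0(y)\le cV(y)^s$.
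\end{lemma}
\begin{proof}
Write $V=V(y)$ and $u=U^\beta(y)$. All entries of $u$ and $y$ are at most $\log(MV)$.

If $V>\beta^{-3/2}$, then $e^t\le V^{2/3}$. Using \eqref{green} with exponent $\kappa/2$, we obtain
\begin{equation*}
|D_\beta(y)|\le c\,e^{\kappa t/2}V^{\kappa/2}\le c\,V^{5\kappa/6}.
\end{equation*}

Now let $V\le\beta^{-3/2}$. For every agent $\ell$,
\begin{equation*}
1+\beta\sum_{m'\ne m}e^{y_\ell(m')}\le(M-1)V^{1/3},\quad\beta^2\sum_{m'}e^{y_\ell(m')}\le MV^{-1/3}.
\end{equation*}
Call the entry $(\ell,m)$ \emph{high} if $e^{y_\ell(m)}\ge V^{2/3}$. By \eqref{U}, a high entry satisfies $|u_\ell(m)-y_\ell(m)|\le MV^{-1/3}$. At any other entry, both $u_\ell(m)$ and $y_\ell(m)$ are at most $\log(MV^{2/3})$.

Let $a_*$ be the infimum of the positive entries of $B^n$ over $n\ge1$. It is positive because $B^n\to\one\pi^\top>0$. Fix $n,k,m$, and let $a$ and $a'$ be the $(k,m)$ entries of $B^nu$ and $B^ny$. If $(\ell,m)$ is high whenever $[B^n]_{k\ell}>0$, then $|a-a'|\le MV^{-1/3}$. Otherwise, $a,a'\le\log(MV^{1-a_*/3})$. In both cases, with $\bX=\bS_{k,n}(m)$,
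\begin{align*}
&|f(a+\bX-t)-f(a'+\bX-t)|\\
&\quad\le\frac chV^{-1/3}\,\I[\bX\ge t-\log(MV)]\\
&\qquad+\I[\bX\ge t-\log(MV^{1-a_*/3})].
\end{align*}
A difference of maxima is at most the sum of the absolute differences. Summing over $n,k,m$ and using \eqref{green} with exponent $\kappa$, we get
\begin{equation*}
|D_\beta(y)|\le\frac chV^{\kappa-1/3}+c\,V^{\kappa(1-a_*/3)}.
\end{equation*}
This proves the first claim.

For fixed $y$ and $h$, Lemma~\ref{lem:renewal} gives $D_\beta(y)\to\chi_hD_0(y)$ as $\beta\to0$, which yields the upper bound on $D_0$. The lower bound follows from $U^0(y)>y$.
\end{proof}

Since $U^0(\bY)=\log(1+\bR)$, we have
\begin{equation}
K_{\cS}\triangleq\E D_0(\bY)=\sum_{m\in\cM\cap\cS}\frac{\Omega_m\Gamma_m(\cK)}{\kappa\Phi_m'(\kappa)}.
\end{equation}
This is finite by Lemmas~\ref{lem:mom} and~\ref{lem:cancel}. Hence each $\Omega_m$ is finite, and it is positive because its integrand is positive.

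\subsection{Passing to the limit}
We first couple $\by^\star$ and $\bY$. From \eqref{U},
\begin{equation}\label{perturb}
\|U^\beta(y)-U^0(y)\|\le M\beta V(y).
\end{equation}
Let $\by_i'$ solve \eqref{rec} with $\by_0'=\bY_0$. Lemma~\ref{lem:contr} and \eqref{perturb} give, by induction in the oscillation norm,
\begin{equation*}
\|\by_i'-\bY_i\|\le2M\beta\sum_{0\le j<i}V(\bY_j).
\end{equation*}
Take $i=\lceil3\lambda/\log(1/\rho)\rceil$, with $\rho$ from \eqref{forget}. Then $\E\|\by_i'-\by_i^\star\|\le c\beta^2$. By Lemma~\ref{lem:mom} with exponent $\kappa/2$, all the $V(\bY_j)$ in the sum are at most $\beta^{-1/2}$ outside an event of probability $c\,i\beta^{\kappa/4}$. Thus the pair $(\by^\star,\bY)=(\by_i^\star,\bY_i)$ satisfies, for small $\beta$,
\begin{equation}\label{couple}
\PP\big[\|\by^\star-\bY\|>\beta^\eta\big]\le\beta^\eta.
\end{equation}

Fix $h$. The law of $\bY$ does not depend on $\beta$. By \eqref{perturb}, \eqref{couple} and the locally uniform convergence in Lemma~\ref{lem:renewal},
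\begin{equation*}
\boldsymbol{e}_\beta\triangleq D_\beta(\by^\star)-\chi_hD_0(\bY)\to0\quad\text{in probability}.
\end{equation*}
Take $s$ from Lemma~\ref{lem:cancel} and $q>1$ with $qs<\kappa$. Applying \eqref{mom} to the stationary solution and letting $i\to\infty$ gives $\E V(\by^\star)^{qs}\le c$ for small $\beta$. Hence
\begin{equation}\label{ui}
(\E|\boldsymbol{e}_\beta|^q)^{1/q}\le c/h,
\end{equation}
and uniform integrability gives $\E|\boldsymbol{e}_\beta|\to0$.

Let $T=(\kappa+2)/\log(1/\rho)$. For any initial beliefs and $i\ge T\log(1/\alpha)$, Theorem~\ref{thm:conv} gives $\E\|\by_i-\by_i^\star\|\le c\alpha^{\kappa+1}$. By \eqref{identity} and the Lipschitz property of $\varphi$,
\begin{equation}\label{smooth}
\big|e^{\kappa t}\,\E\varphi(\by_i-t)-\chi_hK_{\cS}\big|\le\varepsilon_\beta\triangleq\E|\boldsymbol{e}_\beta|+\frac{c\alpha}h.
\end{equation}
Let $p_{\cS}$ be the probability that $\bx_{k,i}(m)\ge0$ for some $k\in\cK$ and $m\in\cS$. We use \eqref{smooth} for both values of $t$, and let $\varepsilon_\beta$ denote the larger of the two errors. Then \eqref{sandwich} gives
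\begin{equation}\label{final}
\chi_hK_{\cS}-\varepsilon_\beta\le\beta^{-\kappa}p_{\cS}\le e^{\kappa h}(\chi_hK_{\cS}+\varepsilon_\beta).
\end{equation}
Note also that $\beta^\kappa=\alpha^\kappa(1+O(\alpha))$.

For part (a), we have
\begin{equation*}
\max_{m\in\cM}p_{\{m\}}\le p_i^e(\cK)\le\sum_mp_{\{m\}},
\end{equation*}
and $K_{\{m\}}>0$ for $m\in\cM$. The claim follows from \eqref{final}.

For part (b), let $\beta\to0$ and then $h\to0$ in \eqref{final}, using $\chi_h=1+O(h)$.

For part (c), consider the event on which $\|\by^\star-\bY\|\le\beta^\eta$ and both $\|\bY\|$ and $V(\bY)$ are at most $\beta^{-\delta}$. There, Lemma~\ref{lem:contr} and \eqref{perturb} give
\begin{equation*}
\|U^\beta(\by^\star)-U^0(\bY)\|\le2\beta^\eta+M\beta^{1-\delta}.
\end{equation*}
By \eqref{basic}, each of the arrays $\by^\star$, $\bY$, $U^\beta(\by^\star)$ and $U^0(\bY)$ has norm and $V$-value at most $c\beta^{-\delta}$. We now use \eqref{rate} and the elementary bound
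\begin{equation*}
|G_\infty(u)-G_\infty(u')|\le c\,\big(V(u)+V(u')\big)^\kappa\|u-u'\|.
\end{equation*}
Taking $\eta\le1$, we obtain $|\boldsymbol{e}_\beta|\le(c/h)\beta^{\eta-\delta(1+\kappa')}$ on this event. Fix $\delta>0$ so that the exponent is positive.

By \eqref{couple}, Markov's inequality, Lemma~\ref{lem:mom} and $\E\|\bY\|<\infty$, the complementary event has probability at most a constant times a positive power of $\beta$. H\"older's inequality and \eqref{ui} then give $\varepsilon_\beta\le(c/h)\beta^\eta$, with a smaller $\eta$, uniformly in $h\in(0,1]$. Choosing $h=\beta^{\eta/2}$ in \eqref{final} completes the proof. \hfill$\square$

\section{Proof of Corollary 1}
(a) Here $\pi_k=1/N$, so $\Phi_m(N)=\prod_k\E e^{\bz_k(m)}=1$ for every $m$. By strict convexity, $\kappa=N$ and every wrong state is critical. Differentiation gives
\begin{equation*}
N\Phi_m'(N)=\sum_k\E\big[\bz_k(m)e^{\bz_k(m)}\big],
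\end{equation*}
which is the stated sum of divergences.

(b) The functions $\Phi_m$ depend on $A$ only through $\pi$. Replacing $A$ by $\pi\one^\top$ does not decrease $\tau$, so it leaves $\kappa$, $\cM$ and $\Phi_m'(\kappa)$ unchanged. Since $\max_k\bS_{k,n}(m)\ge\pi^\top\bS_n(m)$, the network-wide $\Gamma_m$ is at least $1$, with equality for $\pi\one^\top$.

Fix $m\in\cM$ and let $\bar\bR_i=\prod_k\bR_{k,i}(m)^{\pi_k}$. Convexity of $v\mapsto\log(1+e^v)$ gives $\prod_k(1+\bR_{k,i}(m))^{\pi_k}\ge1+\bar\bR_i$. Consequently,
\begin{equation*}
\bar\bR_i\ge e^{\bar\bz_i(m)}(1+\bar\bR_{i-1}),\qquad\Omega_m\ge\E\big[(1+\bar\bR)^\kappa-\bar\bR^\kappa\big].
\end{equation*}
Both are equalities for $\pi\one^\top$. By induction, the first shows that $\bar\bR$ is stochastically smallest for that matrix. Since $(1+r)^\kappa-r^\kappa$ is nondecreasing in $r\ge0$ for $\kappa\ge1$, the second shows that the same matrix minimizes $\Omega_m$. \hfill$\square$

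\end{document}
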